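# The Price of Using the Average Posterior as a Prior in Online and Statistical Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan & Xiong (2024) measure the similarity of $T$ tasks by $V^2$, the mean KL divergence from the task posteriors to their average. Their analysis needs each posterior to be available when its task ends. We ask what can be guaranteed when the posteriors are chosen together, after all tasks have been seen. Let $K$ be the KL divergence from the average posterior to a fixed reference distribution, and let $N\in[1,T]$ be one plus the mean $\chi^2$-divergence from the posteriors to their average. For losses in $[0,1]$ and $m$ examples per task, we prove that the expected generalization gap is at most $(V+\sqrt{NK/T})/\sqrt{2m}$. The second term is the exact price of fitting the prior to the data: it is asymptotically attained, constant included, for every finite pattern of overlap among the posteriors. We also give an online algorithm whose task-averaged regret is $O(\sqrt m\,(V+\sqrt{N(K+\log\log(2Tm))/T}))$ against comparators that it never sees, together with a lower bound matching up to the $\log\log$ term. Finally, for every hyper-prior, the complexity term of hierarchical PAC-Bayes bounds can exceed ours by a factor of order $\sqrt T$.

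## 1 Introduction

A meta learner uses related tasks to find a good starting point for each of them. For Exponentially Weighted Aggregation (EWA) and in PAC-Bayes theory, the starting point is a prior $\pi$ over actions. Reaching distributions $\rho_1,\dots,\rho_T$ from it costs $\frac1T\sum_t\mathrm{KL}(\rho_t\|\pi)$. This cost is smallest at the average $\bar\rho=\frac1T\sum_t\rho_t$, where it equals the generalized Jensen–Shannon divergence $V^2$.

Guan & Xiong (2024) adopt $V$ as their task similarity for non-convex Online-Within-Online (OWO) meta learning. They start task $t$ from the average of $\rho_1,\dots,\rho_{t-1}$. Under assumptions that include bounded $\chi^2$-divergences to these running averages, they obtain a regret bound with leading term of order $V\sqrt m$ and a multi-task PAC-Bayes bound with leading term of order $V/\sqrt m$.

This argument requires the learner to know $\rho_t$ at the end of task $t$. It therefore does not cover comparators selected in hindsight. Nor does it cover jointly trained posteriors, whose average depends on every sample and can overfit even when $V=0$. This leads to our question: **what does it cost to use the average posterior as the prior when that average has been fitted to all the data?**

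Fix a reference distribution $P$ before seeing data, and put
$$K=\mathrm{KL}(\bar\rho\|P),\qquad N=1+\frac1T\sum_{t=1}^T\chi^2(\rho_t\|\bar\rho).$$
We show that any learning algorithm whose output has parameters at most $V,N,K$ satisfies
$$\mathbb E[\text{risk}-\text{empirical risk}]\le\frac1{\sqrt{2m}}\Big(V+\sqrt{\frac{NK}{T}}\Big).\tag{1}$$
Using $P$ itself as the prior gives $\sqrt{(V^2+K)/(2m)}$, so Eq. (1) discounts $K$ by $N/T$. The learned prior can be any distribution, yet it costs only as much as $N$ single-task posteriors with divergence $K$.

We make four contributions. **(1)** We give an OWO algorithm that adapts to $V$, $N$ and $K$ without observing comparators, and deduce a transfer risk bound. **(2)** We prove Eq. (1), with high-probability and fast-rate versions that hold for every data-dependent prior. **(3)** We prove matching lower bounds, which identify $N$ as the exact multiplier of $K$. **(4)** We show that no choice of hyper-prior makes the standard hierarchical complexity term as small as ours on all families of posteriors.

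## 2 Related Work

**Regret Bounds for OWO Meta Learning.** Khodak et al. (2019) and Balcan et al. (2021) learn an initialization and a step size by minimizing within-task regret bounds online. Guan & Xiong (2024) extend this approach to distribution-valued comparators. In these methods the meta-update is computed from the comparators of past tasks.

**Regret Bounds for Multi-Task Experts.** Abernethy et al. (2007) compete with assignments of a few experts to many tasks. Koolen et al. (2012) and Christiano (2016) obtain efficient algorithms by pairing each expert with a subset of the tasks. That device is the closest precedent for our proof. We replace the subset by Poisson counts, which can encode unbounded likelihood ratios.

For distribution-valued comparators, the closest result we know is the multi-task mirror descent bound of Cesa-Bianchi et al. (2022), compared in Remark 1. Averaging an exponential potential over step sizes follows Chernov & Vovk (2010) and Koolen & van Erven (2015). Poisson weights on training examples are familiar from online bagging (Oza & Russell, 2001).

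**Generalization Bounds for Multi-Task Learning.** The *expected* posterior is a classical choice of prior (Catoni, 2007), but it does not depend on the realized sample. To learn a prior from the sample, Pentina & Lampert (2014) place a hyper-prior on priors. This approach was developed by Amit & Meir (2018), Guan & Lu (2022) and Riou et al. (2023). The sharpest multi-task forms we know are those of Zakerinia & Lampert (2025), and Section 6.2 compares their complexity term with ours. Sharing the cost of selection among tasks is also familiar from the multi-task group Lasso (Lounici et al., 2009).

## 3 Preliminary

Let $\Theta$ be a measurable action space with a fixed reference distribution $P$. All losses are measurable and take values in $[0,1]$. There are $T\ge2$ tasks, each with $m\ge1$ rounds or examples, and $n=Tm$. We write $\langle\rho,f\rangle=\mathbb E_{\theta\sim\rho}f(\theta)$.

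**Task Similarity.** A *configuration* is a tuple $(\pi,\rho_1,\dots,\rho_T)$ of distributions on $\Theta$ with densities $g_t=\mathrm d\rho_t/\mathrm d\pi$. Its parameters, assumed finite, are
$$V^2=\frac1T\sum_t\mathrm{KL}(\rho_t\|\pi),\qquad N=\frac1T\sum_t\langle\pi,g_t^2\rangle,\qquad K=\mathrm{KL}(\pi\|P).$$
We also write $N_\infty=\max_t\|g_t\|_\infty$. Jensen's inequality gives $V^2\le\log N$.

A configuration is *centered* if $\pi=\bar\rho$. In that case $1\le N\le N_\infty\le T$. If, in addition, the $\rho_t$ are point masses on $M$ distinct actions, then $N=M$. Thus $N$ is an effective number of distinct posteriors.

**Online-Within-Online Meta Learning.** In round $i$ of task $t$, the learner plays a distribution $p_{ti}$ and then observes an arbitrary loss function $\ell_{ti}$. Its task-averaged regret against a configuration is
$$\bar R=\frac1T\sum_{t=1}^T\sum_{i=1}^m\langle p_{ti}-\rho_t,\ell_{ti}\rangle.$$

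**Statistical Multi-Task Learning.** The examples $z_{ti}\sim\mu_t$ are independent. Define
$$L_t(\theta)=\mathbb E_{z\sim\mu_t}\ell(\theta,z),\qquad \hat L_t(\theta)=\frac1m\sum_i\ell(\theta,z_{ti}),$$
and put $L=\frac1T\sum_t\langle\rho_t,L_t\rangle$ and $\hat L=\frac1T\sum_t\langle\rho_t,\hat L_t\rangle$. With $\mathrm{kl}$ the Bernoulli KL divergence, let
$$\mathrm{kl}^{-1}(q,v)=\sup\{p\in[0,1]:\ p\le q\ \text{ or }\ \mathrm{kl}(q\|p)\le v\}.$$
Pinsker's inequality gives $\mathrm{kl}^{-1}(q,v)\le q+\sqrt{v/2}$.

## 4 Regret Bounds against Unrevealed Comparators

The usual multi-task change of measure takes place on $\Theta^T$, with one action per task. We instead use one action $\theta$ and a count $k_t$ for each task. Under the reference law the counts are independent $\mathrm{Poi}(c)$ variables. A configuration is encoded by drawing $\theta\sim\pi$ and then $k_t\sim\mathrm{Poi}(c\,g_t(\theta))$. This encoding has divergence exactly $K+cTV^2$, so $K$ is paid once.

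**Proposition 1.** *Let $c>0$, and let $f_t:\Theta\times\{0,1,\dots\}\to\mathbb R$ be measurable with*
$$f_t(\theta,k)\ge k\,x_t(\theta)-k(k-1)\,y_t(\theta)$$
*for bounded measurable $x_t,y_t$. Put $Z=\mathbb E\exp\sum_tf_t(\theta,k_t)$, where $\theta\sim P$ and $k_1,\dots,k_T\sim\mathrm{Poi}(c)$ are independent. Then every configuration satisfies*
$$\frac1T\sum_t\langle\rho_t,x_t\rangle\le V^2+\frac cT\sum_t\langle\rho_t,g_ty_t\rangle+\frac{K+\log Z}{cT}.$$

We give task $t$ the random step size $ak_t$, whose mean is $\lambda=ac$. The parameter $a$ is tuned to $V$, and $\lambda$ is tuned separately to $N$ and $K$. Algorithm 1 averages both over the grid
$$\Gamma=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\},\qquad J=|\Gamma|.$$
Let $\mathsf E$ denote expectation over $(a,\lambda)$ uniform on $\Gamma^2$ and, given these, independent $k_1,\dots,k_T\sim\mathrm{Poi}(\lambda/a)$. Let $\psi(\eta)=e^{-\eta^2/2}\sinh\eta$.

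> **Algorithm 1: EWA with Poisson step sizes.**
>
> Set $R_s\equiv0$ and $m_s=0$ for all $s\in[T]$. In round $i$ of task $t$:
>
> 1. Play $p_{ti}(\mathrm d\theta)\propto W(\theta)P(\mathrm d\theta)$, where
> $$W(\theta)=\mathsf E\Big[\psi(ak_t)\prod_{s=1}^T\exp\big(ak_sR_s(\theta)-a^2k_s^2m_s/2\big)\Big].$$
> 2. Observe $\ell_{ti}$. Add $\langle p_{ti},\ell_{ti}\rangle-\ell_{ti}(\theta)$ to $R_t(\theta)$, and add $1$ to $m_t$.

Given $(a,\lambda)$, the expectation factors into one-dimensional series, and a round changes only the factor of the current task.

**Theorem 1.** *For every loss sequence, Algorithm 1 satisfies, simultaneously for all configurations,*
$$\bar R\le\frac32\sqrt m\,\Big(V+\sqrt{\frac{N(K+2\log J)}{T}}\Big)+\frac1T.$$
*The same holds if the rounds of different tasks are interleaved arbitrarily.*

**Table 1.** Orders of $\bar R/\sqrt m$. Here $D=\log|\Theta|$, and $G^2$ bounds the $\chi^2$-divergences to the running averages. The first row omits the cost of learning the step size, and the second omits logarithmic overheads.

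| Work | Comparators | Revealed? | Bound |
|---|---|---|---|
| Guan & Xiong (2024) | distributions with finite $G$ | yes | $V+G\sqrt{\log T/T}$ |
| Abernethy et al. (2007); Christiano (2016) | point masses on $M\ge2$ actions | no | $\sqrt{\log M}+\sqrt{MD/T}$ |
| Cesa-Bianchi et al. (2022) | $\min_t\rho_t\ge(1-\sigma)\max_t\rho_t$ | no | $\sigma\sqrt D+\sqrt{D/T}$ |
| Theorem 1 | all configurations | no | $V+\sqrt{N(K+\log J)/T}$ |

**Remark 1 (Comparison with earlier regret bounds).** Take $P$ uniform and $\pi=\bar\rho$, so that $K\le D$.

**(1)** For point masses, $V^2\le\log M$ and $N=M$. This recovers the second row up to the $\log J$ term.

**(2)** In the third row with $\sigma\le1/2$, we have $|g_t-1|\le2\sigma$, and so $V^2\le N-1\le4\sigma^2$. Theorem 1 gives order $\sigma+\sqrt{(D+\log J)/T}$. For tasks of equal length, this removes the factor $\sqrt D$ from the term that persists as $T$ grows.

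**(3)** The first row has no $K$, because its comparators are revealed. Our bound does not dominate it in that setting.

## 5 Generalization Bounds for Meta Learning

### 5.1 Transfer Risk Bounds for Statistical Meta Learning

Suppose the training tasks and a new task $\mu$, with risk function $L_\mu$, are drawn independently from an environment $\tau$. Choose $t$ uniformly from $[T]$. Run Algorithm 1 on the first $t-1$ training tasks and then on $m$ examples from $\mu$. Let $\hat p$ be the average of the last $m$ distributions played.

**Corollary 1.** *Let $\mu\mapsto\rho_\mu$ be any probability kernel. Put $\pi=\mathbb E_\tau\rho_\mu$, $V^2=\mathbb E_\tau\mathrm{KL}(\rho_\mu\|\pi)$, $N=1+\mathbb E_\tau\chi^2(\rho_\mu\|\pi)$ and $K=\mathrm{KL}(\pi\|P)$. Then*
$$\mathbb E\langle\hat p,L_\mu\rangle\le\mathbb E\langle\rho_\mu,L_\mu\rangle+\frac32\Big(\frac V{\sqrt m}+\sqrt{\frac{N(K+2\log J)}{n}}\Big)+\frac1n.$$

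The comparators $\rho_\mu$ may depend on the unknown data distributions, since the learner never computes them.

### 5.2 PAC-Bayes Bounds for Statistical Multi-Task Learning

Theorem 1 yields a generalization bound through the conversion of Lugosi & Neu (2023). Applying Proposition 1 directly gives sharper constants.

**Theorem 2.** ***(a)*** *Every data-dependent configuration with $\mathbb EN,\mathbb EK<\infty$ satisfies*
$$\mathbb EL\le\mathrm{kl}^{-1}\Big(\mathbb E\hat L+\sqrt{\frac{\mathbb EN\cdot\mathbb EK}{2n}},\ \frac{\mathbb EV^2}{m}\Big).$$
*In particular, Eq. (1) holds.*

***(b)*** *Let $\delta\in(0,1)$ and $\kappa=(K+\log(n^4/\delta))/n$. With probability at least $1-\delta$, all configurations satisfy*
$$L\le\hat L+\frac V{\sqrt{2m}}+\sqrt{\frac{N\kappa}2}+\frac4n.$$
*On this event, those with $V^2\le2m$ satisfy the stronger bound*
$$L\le\mathrm{kl}^{-1}\Big(\hat L+\sqrt{\frac{N\kappa}2}+\frac4n,\ \frac{V^2}m\Big).$$

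***(c)*** *On the same event, all configurations with $N_\infty<\infty$ and all integers $j\ge1$ satisfy*
$$\Big(1-\frac1j\Big)L\le\hat L+j\Big(\frac{V^2}m+\lceil N_\infty\rceil\kappa\Big).$$

**Remark 2.** The right-hand sides of (b) and (c) depend only on the sample and the learned distributions. Part (b) says that a learned prior can be treated as if it had been fixed in advance, once $\sqrt{N\kappa/2}+4/n$ is added to the empirical risk.

## 6 Lower Bounds

### 6.1 Optimality of the Regret and Generalization Bounds

**Definition 1.** A class of configurations *attains the gap* $\Delta$ if both of the following hold, each for some finite $\Theta$ and some reference $P$.

- For every $\varepsilon>0$, there are a statistical problem and a learning algorithm, with output always in the class, such that $\mathbb E[L-\hat L]\ge\Delta-\varepsilon$.
- Every online algorithm has $\mathbb E\bar R\ge m\Delta$ for some loss sequence and some configuration in the class.

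**Theorem 3.** *Fix a centered configuration on a finite set, with parameters $V,N,N_\infty$, and fix a budget $K\ge0$.*

***(a)*** *Suppose $\xi=2KN_\infty^2/(Nn)\le1$. Consider the centered configurations with $\mathrm{KL}(\pi\|P)\le K$ in which $(g_1,\dots,g_T)$ has the same law under $\pi$ as in the fixed configuration. They attain the gap*
$$\sqrt{\frac{NK}{(2+\xi)n}}.$$

***(b)*** *Suppose $m\ge2V^2$. The centered configurations with $\pi=P$ and parameters at most $V$ and $N$ attain the gap $V/(15\sqrt m)$.*

***(c)*** *For all $T,m$ and $r>0$, there is a sequence of triples $(V',N',K')$ with $\sqrt{N'K'/T}/V'\to r$ whose configurations, not required to be centered, attain the gap*
$$(1-o(1))\,\frac{V'+\sqrt{N'K'/T}}{\sqrt{2m}}.$$

**Remark 3 (Consequences).**

**(1)** Under the conditions of (a) and (b), the worst expected gap among centered configurations with parameters at most $(V,N,K)$ lies between $1/17$ and $1/\sqrt2$ times $(V+\sqrt{NK/T})/\sqrt m$. Theorem 1 is also optimal up to a constant factor once $K\ge\log J$.

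**(2)** Part (a) preserves every $f$-divergence among the posteriors and their mixtures. Its ratio to Eq. (1) tends to one when $\xi\to0$ and $TV^2=o(NK)$. Hence no similarity measure built from these divergences gives a smaller multiplier of $K$, even for one pattern of overlap.

**(3)** Part (c) shows that Theorem 2 needs a sum of two square roots, with both constants as stated.

**(4)** A small $V$ does not make the prior cheap. For $\rho_t=(1-\epsilon)\delta_0+\epsilon\delta_t$, we have $V^2=\epsilon\log T$ but $N=1+\epsilon(T-1)$.

### 6.2 Separation from Hyper-Prior Bounds

Hierarchical bounds fix a hyper-prior $\mathcal P$ on priors $\nu$, and then choose a hyper-posterior $\mathcal Q$ and posteriors $Q_{t,\nu}$. They control the risk of $\rho_t=\mathbb E_{\nu\sim\mathcal Q}Q_{t,\nu}$ through
$$C=\mathrm{KL}(\mathcal Q\|\mathcal P)+\sum_t\mathbb E_{\nu\sim\mathcal Q}\mathrm{KL}(Q_{t,\nu}\|\nu).$$
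Apart from logarithmic and confidence terms, the resulting gap is $\sqrt{C/(2n)}$. Eq. (1) has the same form, with $C$ replaced by
$$C_*=\big(\sqrt T\,V+\sqrt{NK}\big)^2.$$

**Theorem 4.** *Let $\Theta$ be finite, $D=\log|\Theta|$, and $P$ uniform. Fix any hyper-prior $\mathcal P$.*

***(a)*** *If $T$ is a square, some centered configuration has $C_*\le4D+\sqrt T\log T$, while every choice of $\mathcal Q$ and $Q_{t,\nu}$ representing it has $C\ge\sqrt T\,D$.*

***(b)*** *Suppose $Q_{t,\nu}$ may not depend on $\nu$, as in Zakerinia & Lampert (2025, Thm 2.1). Then some centered configuration has $C_*\le D$, while every representation has $C\ge T(D/2-\log T)$.*

For large $D$, the ratios $C/C_*$ are at least of order $\sqrt T$ and $T$. The theorem concerns the term $C$, and does not exclude arguments that treat groups of tasks separately. A good parametric hyper-prior can also beat our bound when $N$ is large. A union bound allows the smaller of the two guarantees to be used.

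## 7 Conclusion

The average of jointly trained posteriors can serve as their prior, at an additional cost of $\sqrt{NK/(2Tm)}$. The Jensen–Shannon divergence controls adaptation from the prior to the tasks, and the $\chi^2$-divergence determines how much the prior can overfit. The same quantities govern regret against unrevealed comparators. We have not determined the optimal constant in the online bound, or how to sample efficiently from Algorithm 1 on continuous action spaces.

## References

- J. Abernethy, P. Bartlett, A. Rakhlin. Multitask learning with expert advice. *COLT*, 2007.
- R. Amit, R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. *ICML*, 2018.
- M.-F. Balcan, M. Khodak, D. Sharma, A. Talwalkar. Learning-to-learn non-convex piecewise-Lipschitz functions. *NeurIPS*, 2021.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- N. Cesa-Bianchi, P. Laforgue, A. Paudice, M. Pontil. Multitask online mirror descent. *TMLR*, 2022.
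- A. Chernov, V. Vovk. Prediction with advice of unknown number of experts. *UAI*, 2010.
- P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.
- P. Germain, A. Lacasse, F. Laviolette, M. Marchand. PAC-Bayesian learning of linear classifiers. *ICML*, 2009.
- J. Guan, Z. Lu. Fast-rate PAC-Bayesian generalization bounds for meta-learning. *ICML*, 2022.
- J. Guan, H. Xiong. Improved regret bounds for non-convex online-within-online meta learning. *ICLR*, 2024.
- M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. *NeurIPS*, 2019.
- W. Koolen, D. Adamskiy, M. Warmuth. Putting Bayes to sleep. *NeurIPS*, 2012.
- W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- K. Lounici, M. Pontil, A. Tsybakov, S. van de Geer. Taking advantage of sparsity in multi-task learning. *COLT*, 2009.
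- G. Lugosi, G. Neu. Online-to-PAC conversions: Generalization bounds via regret analysis. arXiv:2305.19674, 2023.
- N. Oza, S. Russell. Online bagging and boosting. *AISTATS*, 2001.
- A. Pentina, C. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.
- C. Riou, P. Alquier, B.-E. Chérief-Abdellatif. Bayes meets Bernstein at the meta level. arXiv:2302.11709, 2023.
- H. Zakerinia, C. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. *NeurIPS*, 2025.

# Appendix

Throughout, $v=V^2/m$.

## A Proofs of the Regret Bounds

**Proof of Proposition 1.** Let $\tilde P=P\otimes\mathrm{Poi}(c)^{\otimes T}$. Under $\tilde Q$, draw $\theta\sim\pi$ and then independent counts $k_t\sim\mathrm{Poi}(cg_t(\theta))$. We have
$$\mathrm{KL}(\mathrm{Poi}(cg)\|\mathrm{Poi}(c))=c(g\log g-g+1)$$
and $\langle\pi,g_t\rangle=1$. The chain rule therefore gives $\mathrm{KL}(\tilde Q\|\tilde P)=K+cTV^2$.

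Put $F=\sum_t[k_tx_t(\theta)-k_t(k_t-1)y_t(\theta)]$. It is $\tilde Q$-integrable because $N<\infty$. The first two factorial moments of $\mathrm{Poi}(cg)$ are $cg$ and $c^2g^2$, so
$$\mathbb E_{\tilde Q}F=c\sum_t\langle\rho_t,x_t\rangle-c^2\sum_t\langle\rho_t,g_ty_t\rangle.$$
The Donsker–Varadhan inequality gives
$$\mathbb E_{\tilde Q}F\le\mathrm{KL}(\tilde Q\|\tilde P)+\log\mathbb E_{\tilde P}e^F\le K+cTV^2+\log Z.$$
Divide by $cT$. ∎

**Proof of Theorem 1.** Consider the potential
$$\mathcal Z=\int\mathsf E\prod_s\exp\big(ak_sR_s(\theta)-a^2k_s^2m_s/2\big)\,P(\mathrm d\theta),$$
which starts at $1$. Since $|R_s|\le m_s$, each factor is at most $e^{m_s/2}$. Thus $W$ is bounded and positive, and the algorithm is well defined.

For $\eta\ge0$ and $|r|\le1$, convexity and $\cosh\eta\le e^{\eta^2/2}$ give
$$e^{\eta r-\eta^2/2}\le e^{-\eta^2/2}(\cosh\eta+r\sinh\eta)\le1+\psi(\eta)r.$$
Apply this with $\eta=ak_t$ and $r(\theta)=\langle p_{ti},\ell_{ti}\rangle-\ell_{ti}(\theta)$. One round increases $\mathcal Z$ by at most $\int Wr\,\mathrm dP$, which is zero by the choice of $p_{ti}$. Hence $\mathcal Z\le1$ at the end, whatever the order of the rounds.

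In particular, the final potential conditioned on any pair $(a,\lambda)\in\Gamma^2$ is at most $J^2$. Use Proposition 1 with
$$c=\lambda/a,\qquad f_t=akR_t-\frac{a^2k^2m}2,\qquad x_t=aR_t-\frac{a^2m}2,\qquad y_t=\frac{a^2m}2.$$
Dividing by $am$ and writing $\kappa_0=(K+2\log J)/n\ge1/n$, we get
$$\frac{\bar R}m\le\Big(\frac a2+\frac va\Big)+\Big(\frac{\lambda N}2+\frac{\kappa_0}\lambda\Big)\qquad\text{for all }a,\lambda\in\Gamma.$$

Since $\bar R\le m$, we may assume $v<4/9$ and $N\kappa_0<4/9$. The minimizers of the two brackets are $a^*=\sqrt{2v}<1$ and $\lambda^*=\sqrt{2\kappa_0/N}\in[\kappa_0,1)$.

Some grid point is within a factor $\sqrt2$ of $\lambda^*$, and it makes the second bracket at most $\frac32\sqrt{N\kappa_0}$. If $a^*\ge\min\Gamma$, the first bracket can likewise be made at most $\frac32\sqrt v$. Otherwise, $a=\min\Gamma$ makes it at most $\min\Gamma\le1/n$. Multiply by $m$. ∎

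## B Proofs of the Generalization Bounds

**Proof of Corollary 1.** Run Algorithm 1 on $T$ independent tasks. Conditionally on the task distributions, $p_{ti}$ is independent of $z_{ti}$. Hence, against the configuration $(\pi,\rho_{\mu_1},\dots,\rho_{\mu_T})$,
$$\frac{\mathbb E\bar R}{m}=\frac1n\sum_{t,i}\mathbb E\langle p_{ti}-\rho_{\mu_t},L_{\mu_t}\rangle=\mathbb E\langle\hat p-\rho_\mu,L_\mu\rangle.$$
The second equality holds because the new task has the same law as task $t$. Take expectations in Theorem 1 and use concavity of the square root. ∎

**Proof of Theorem 2.** We use Catoni's function $\Phi_\eta(p)=-\log(1-p+pe^{-\eta})$, which is convex in $p$. As a function of $\eta$, it has value $0$ and derivative $p$ at zero. Its second derivative is minus a Bernoulli variance, and so lies in $[-1/4,0]$.

Thus $\Phi_\eta(p)+\eta^2/8$ is convex in $\eta$ and vanishes at zero. For integers $k\ge0$, this gives
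$$\Phi_{ak}(p)\ge k\,\Phi_a(p)-k(k-1)a^2/8.\tag{2}$$
We also use the identity (Germain et al., 2009, Prop 2.1)
$$\sup_{a>0}\,[\Phi_a(p)-aq]=\mathrm{kl}(q\|p)\qquad(0\le q<p\le1).\tag{3}$$

Fix $a,\lambda>0$, and set
$$c=\lambda/a,\qquad f_t(\theta,k)=m\big[\Phi_{ak}(L_t(\theta))-ak\hat L_t(\theta)\big].$$
Let $Z_{a,\lambda}$ be the corresponding quantity in Proposition 1. Since $e^{-\eta\ell}\le1-\ell+\ell e^{-\eta}$ for $\ell\in[0,1]$, independence of the examples and Tonelli's theorem give $\mathbb EZ_{a,\lambda}\le1$.

By Eq. (2), we can take $x_t=m[\Phi_a(L_t)-a\hat L_t]$ and $y_t=ma^2/8$. Proposition 1 and convexity in $p$ show that every configuration satisfies
$$\Phi_a(L)\le a\Big(\hat L+\frac{\lambda N}8+\frac{K+\log Z_{a,\lambda}}{\lambda n}\Big)+v.\tag{4}$$

**(a)** Take expectations in Eq. (4), using $\mathbb E\log Z_{a,\lambda}\le0$ and convexity. Taking the infimum over $\lambda$ gives
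$$\Phi_a(\mathbb EL)\le a\Big(\mathbb E\hat L+\sqrt{\mathbb EN\cdot\mathbb EK/(2n)}\Big)+\mathbb Ev$$
for every $a>0$. Now apply Eq. (3).

**(b)** Let $\Gamma'=\{j/n:1\le j\le n^2\}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Z_{1/u,1/w}\le n^4/\delta$ for all $u,w\in\Gamma'$. On this event, Eq. (4) gives
$$H(u):=u\,\Phi_{1/u}(L)-uv\le\hat L+\frac N{8w}+\kappa w.$$

We may assume $v\le2$ and $N\kappa<2$, since otherwise the applicable claims are trivial. Then $1/n\le\kappa<2$, and the minimizer $w^*=\sqrt{N/(8\kappa)}$ is at most $n/2$. Rounding it up to $\Gamma'$ yields
$$H(u)\le\hat L+\sqrt{N\kappa/2}+2/n\qquad(u\in\Gamma').$$

We extend this to all $u>0$. By concavity in $\eta$, the function $u\,\Phi_{1/u}(L)$ is nondecreasing in $u$. It also lies in $[L-1/(8u),L]$. If $u\le n$, rounding up to $u'\in\Gamma'$ gives $H(u)\le H(u')+2/n$. If $u>n$, then $H(u)\le L-nv\le H(n)+1/(8n)$.

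Thus $H(u)\le\hat L+\sqrt{N\kappa/2}+4/n$ for all $u>0$. Eq. (3) gives the $\mathrm{kl}^{-1}$ bound, and Pinsker's inequality gives the other.

**(c)** We have $\Phi_\eta(p)\ge p(1-e^{-\eta})\ge p(\eta-\eta^2/2)$. So the same $f_t$ also admit
$$x_t=m\big[a(L_t-\hat L_t)-a^2L_t/2\big],\qquad y_t=ma^2L_t/2.$$
On the event of (b), Proposition 1 gives
$$L-\hat L\le\frac{aL}2+\frac va+\frac{\lambda N_\infty L}2+\frac\kappa\lambda\qquad(1/a,\ 1/\lambda\in\Gamma').$$
If $j\lceil N_\infty\rceil\le n$, choose $1/a=j$ and $1/\lambda=j\lceil N_\infty\rceil$. Otherwise the claimed right-hand side exceeds $1$, because $\kappa\ge1/n$. ∎

## C Proofs of the Lower Bounds

We first reduce both settings to a problem about sign matrices. Let $p_0$ be a distribution on a finite set $U$. Put $\Omega=U\times\{\pm1\}^{T\times m}$ and $P_0=p_0\otimes\mathrm{Unif}$, and write points of $\Omega$ as $(u,X)$. The *bias* of a configuration on $\Omega$ is
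$$b=\frac1n\sum_{t,i}\mathbb E_{\rho_t}X_{ti}.$$

**Lemma C.1.** *Fix a configuration on $(\Omega,P_0)$ with bias $b$. The configurations with the same $K$ and the same law of $(g_1,\dots,g_T)$ under $\pi$ attain the gap $b/2$.*

**Proof.** *Statistical setting.* Let every $\mu_t$ be uniform on $[q]$, where $q\ge n$. Take
$$\Theta=U\times\{\pm1\}^{[q]},\qquad P=p_0\otimes\mathrm{Unif},\qquad \ell((u,f),z)=\frac{1-f(z)}2.$$
Let $(z'_{ti})$ be the sample if its $n$ points are distinct, and a fixed array of distinct points otherwise.

The algorithm transfers each distribution on $\Omega$ to $\Theta$ as follows. It draws $(u,X)$, sets $f(z'_{ti})=X_{ti}$, and fills the remaining values of $f$ with independent uniform signs. This sends $P_0$ to $P$ and preserves the joint law of all likelihood ratios.

We always have $L\ge(1-n/q)/2$. When the sample points are distinct, which has probability at least $1-n^2/q$, we have $\hat L=(1-b)/2$. Take $q$ large.

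*Online setting.* Take $\Theta=\Omega$ and $P=P_0$. Draw a uniform sign matrix $Y$ and set $\ell_{ti}(u,X)=(1-Y_{ti}X_{ti})/2$. Every learner has expected loss $1/2$ per round.

Transform the configuration by multiplying $X$ entrywise by $Y$. This bijection preserves $P_0$, and the resulting comparators have average loss $(1-b)/2$. The regret averaged over $Y$ is therefore $mb/2$, and some $Y$ gives at least this value. ∎

Centeredness is the condition $\frac1T\sum_tg_t=1$, so the lemma preserves it.

**Proof of Theorem 3. (a)** Let $U$ carry the fixed configuration, with prior $p_0$ and densities $g_t$. Set
$$\beta^2=\frac{4K}{(2+\xi)Nn},$$
so that $(\beta g_t)^2\le\xi\le1$. Under $\pi$, draw $u\sim p_0$ and then independent signs $X_{ti}$ with means $\beta g_t(u)$. Define $\rho_t=g_t(u)\,\pi$. This configuration is centered and has the required law of densities. Its bias is
$$b=\frac1T\sum_t\langle p_0,\beta g_t^2\rangle=\beta N.$$

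A sign with mean $x$ has divergence from the uniform sign equal to
$$\varphi(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le\frac{x^2}2+\Big(\log2-\frac12\Big)x^4\le\frac{x^2}2\Big(1+\frac{x^2}2\Big).$$
Consequently,
$$\mathrm{KL}(\pi\|P_0)=m\sum_t\langle p_0,\varphi(\beta g_t)\rangle\le\frac{n\beta^2N}2\Big(1+\frac\xi2\Big)=K.$$
Lemma C.1 gives the gap $\beta N/2=\sqrt{NK/((2+\xi)n)}$.

**(b)** Let $U$ be a single point. Put $j=\max\{1,\lfloor V^2/\log2\rfloor\}$ and $M=2^j$. Then $j\le m$. Also $M\le T$, because $e^{V^2}\le N\le T$ and $T\ge2$.

Let $h$ be the largest odd integer not exceeding $m/j$, so that $h\ge m/(3j)$. Fix $j$ disjoint blocks of $h$ columns. Call a row *good* if all its block sums are positive. Under $P_0$, the rows are independently good with probability $1/M$.

Inspect $M$ distinct rows, chosen uniformly and in random order. Select the first good row among the first $M-1$, or the last row if there is none. The selected index $I$ is uniform on $[T]$. Let $\rho_t$ be the law of $X\sim P_0$ given $I=t$. Then $\bar\rho=P_0$. Since row $t$ is inspected with probability $M/T$,
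$$g_t=T\,\mathbb P(I=t\mid X)\le M.$$

A good row is found among the first $M-1$ with probability $1-(1-1/M)^{M-1}\ge1/2$. In that case the expected sum of the selected row is $j\,\mathbb E|S_h|$, where $S_h$ is a sum of $h$ uniform signs. Otherwise it is zero. Hölder's inequality gives
$$\mathbb E|S_h|\ge(\mathbb ES_h^2)^{3/2}/(\mathbb ES_h^4)^{1/2}\ge\sqrt{h/3}.$$
Hence the bias is at least $\frac16\sqrt{j/m}$.

If $V^2\ge\log2$, this configuration has parameter $N'\le M\le e^{V^2}$. Moreover $j\ge V^2/(2\log2)$, so half its bias is at least $V/(15\sqrt m)$.

If $V^2<\log2$, then $M=2$. Replace $\rho_t$ by $(1-V)P_0+V\rho_t$. Now $N'\le1+V^2\le e^{V^2}$, and half the bias is at least $V/(12\sqrt m)$.

In both cases $N'\le N$ and $V'^2\le\log N'\le V^2$. Apply Lemma C.1.

**(c)** Let $U$ be a single point. Under $\pi$, let all signs be independent with mean $r\epsilon$. Under $\rho_t$, change the means in row $t$ to $(r+1)\epsilon$. As $\epsilon\to0$,
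$$V'^2\sim m\epsilon^2/2,\qquad K'\sim nr^2\epsilon^2/2,\qquad N'\to1.$$
Thus $\sqrt{N'K'/T}/V'\to r$, and $(V'+\sqrt{N'K'/T})/\sqrt{2m}\sim(r+1)\epsilon/2$. This is half the bias, so Lemma C.1 applies. ∎

## D Proof of the Separation

**Proof of Theorem 4.** On $\Theta^T$, define
$$\mathbf P=\mathbb E_{\nu\sim\mathcal P}\,\nu^{\otimes T},\qquad\mathbf Q=\mathbb E_{\nu\sim\mathcal Q}\bigotimes_tQ_{t,\nu}.$$
The marginals of $\mathbf Q$ are the $\rho_t$. The chain rule and data processing give $C\ge\mathrm{KL}(\mathbf Q\|\mathbf P)$.

**(a)** Let $M=\sqrt T$. By pigeonhole, there are $h_1,\dots,h_M\in\Theta$ for which the event $A=\{\theta_1=h_1,\dots,\theta_M=h_M\}$ has $\mathbf P(A)\le e^{-MD}$.

Put $\pi=\frac1M\sum_j\delta_{h_j}$. Let $\rho_t=\delta_{h_t}$ for $t\le M$, and $\rho_t=\pi$ for $t>M$. Every representation has $\mathbf Q(A)=1$, so $C\ge MD$.

The configuration is centered, and
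$$TV^2\le M\log M,\qquad N\le\frac{M^2+T-M}T\le2,\qquad K\le D.$$
Hence $C_*\le2TV^2+2NK\le\sqrt T\log T+4D$.

**(b)** Draw $h=(h_1,\dots,h_T)$ uniformly from $\Theta^T$. Let $\pi$ and every $\rho_t$ equal $\pi_h=\frac1T\sum_j\delta_{h_j}$. Then $V=0$ and $N=1$, so $C_*\le D$. The restriction on the posteriors forces $\mathbf Q=\pi_h^{\otimes T}$.

Generate $\vartheta\sim\mathbf Q$ as $\vartheta_t=h_{I_t}$, where the indices $I=(I_1,\dots,I_T)$ are independent and uniform. Writing $\mathrm{Ent}$ for Shannon entropy,
$$\begin{aligned}
\mathbb E_h\mathrm{KL}(\pi_h^{\otimes T}\|\mathbf P)&\ge\mathrm{Ent}(\vartheta)-\mathrm{Ent}(\vartheta\mid h)\\
&\ge\mathrm{Ent}(\vartheta\mid I)-T\log T\\
&=D\,\mathbb E|\{I_1,\dots,I_T\}|-T\log T.
\end{aligned}$$
The expected number of distinct indices is at least $(1-1/e)T\ge T/2$. So for some $h$, every representation has $C\ge T(D/2-\log T)$. ∎
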